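# ATTAINING BAHADUR'S BOUND IN EXPONENTIALLY CONVEX FAMILIES

Claude

*Autonomous unpublished manuscript*

Bahadur's bound limits the exponential rate at which the probability of a fixed error $\varepsilon$ of a consistent estimator can tend to zero. Kester and Kallenberg (1986) proved that the bound is attained in convex finite-dimensional exponential families, for a restricted range of $\varepsilon$. We show that it is attained in exponentially convex families of any dimension which satisfy a mild compactness condition. This holds for every continuous $\mathbb R^d$-valued estimand, simultaneously at all distributions and all $\varepsilon>0$. The log-concave densities and the monotone densities are examples. For closed families exponential convexity is also necessary. The proof rests on a description of all attainable rates, which does not require convexity.

In a separable exponentially convex family violating the compactness condition the bound may be unattainable. For uniformly continuous estimands it can still be approached within any factor. In a three-parameter exponential family the maximum likelihood estimator may miss the bound for large $\varepsilon$, while a sieved version attains it.

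## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations in a measurable space $(\mathscr X,\mathscr B)$ with common distribution $P_\theta$, $\theta\in\Theta$, and let $\mathbb P_\theta$ be their joint law. We identify $\theta$ with $P_\theta$. Write $K(Q,P)$ for the Kullback–Leibler information, that is, $E_Q\log(dQ/dP)$ if $Q\ll P$ and $\infty$ otherwise. Unless stated otherwise, topological terms concerning $\Theta$ refer to the total variation distance $v(P,Q)=\sup_E|P(E)-Q(E)|$. The family is *closed* if it is a closed subset of the set of all probability measures. We often use Pinsker's inequality $2v^2\le K$.

For $g:\Theta\to\mathbb R^d$ and $\mathbb R^d$-valued estimators $T_n=T_n(X_1,\dots,X_n)$ put

$$e_*(\varepsilon,\theta,\{T_n\})=-\limsup_{n\to\infty}n^{-1}\log\mathbb P_\theta(\|T_n-g(\theta)\|>\varepsilon).\tag{1.1}$$

Replacing lim sup by lim inf gives the *inaccuracy rate* $e\ge e_*$. *Bahadur's bound* is

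$$b(\varepsilon,\theta)=\inf\{K(\eta,\theta):\eta\in\Theta,\ \|g(\eta)-g(\theta)\|>\varepsilon\},\tag{1.2}$$

with $\inf\varnothing=\infty$. It is nondecreasing in $\varepsilon$, and its left limit is denoted by $b(\varepsilon-,\theta)$. Its role comes from a change of measure; see Bahadur, Gupta and Zabell (1980).

**PROPOSITION 1.1 (Bahadur).** *If along some subsequence $\limsup n^{-1}\log P^n(E_n)<-K(Q,P)$, then $Q^n(E_n)\to0$ along that subsequence. Consequently $e\le b$ for every estimator which is consistent on $\Theta$.*

A consistent estimator with $e_*(\varepsilon,\theta,\{T_n\})\ge b(\varepsilon,\theta)$ therefore has $e_*=e=b$ at $(\varepsilon,\theta)$. It is called *IR-optimal* at $\theta$ for $\varepsilon$.

If $P_\eta$ and $P_\theta$ are not mutually singular and $0<\alpha<1$, let $P_{\gamma(\alpha)}$ have density $p_\eta^{1-\alpha}p_\theta^\alpha/Z(\alpha)$, where $Z(\alpha)$ normalizes. The family is *exponentially convex* if it contains all these measures. The numbers $K(P_{\gamma(\alpha)},\eta)$ and $K(P_{\gamma(\alpha)},\theta)$ are finite, and

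$$(1-\alpha)K(Q,\eta)+\alpha K(Q,\theta)=K(Q,P_{\gamma(\alpha)})-\log Z(\alpha)\tag{1.3}$$

whenever the left-hand side is finite.

Kester and Kallenberg (1986, Theorem 2.2) considered a $k$-parameter exponential family with natural parameter space $\Theta^*$, and a convex, relatively closed set $\Theta\subset\operatorname{int}\Theta^*$. They proved that the maximum likelihood estimator (MLE) of a continuous $g$ is IR-optimal at $\theta$ provided that

$$b(\varepsilon,\theta)<K(\theta).\tag{1.4}$$

Here $K(\theta)$ is the supremum of the $x$ for which $\{\eta\in\Theta^*:K(\eta,\theta)\le x\}$ lies in a compact subset of $\operatorname{int}\Theta^*$. They identified exponential convexity as the reason for optimality. In support of this, their Lemma 2.4 shows that a certain sufficient condition for optimality breaks down in closed families which are not exponentially convex.

Later work has mostly taken other directions. Arcones (2006) obtained large deviation principles for M-estimators and identified the rate function of the MLE in exponential families with $K$. Shen (2001) proved optimality of sieve MLE's in general parameter spaces, in the local sense $\varepsilon\to0$. Puhalskii and Spokoiny (1998) developed a general theory for minimax large deviation risks. For the pointwise bound (1.2), with fixed $\varepsilon$ and infinite-dimensional $\Theta$, we know only of results for essentially unrestricted models or for particular estimands, such as the median in Bahadur et al. (1980).

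We consider two questions:

(i) which functions of $(\varepsilon,\theta)$ can be guaranteed as rates by a single estimator?

(ii) does exponential convexity characterize the families in which Bahadur's bound is always attainable?

The answers involve the following condition.

**CONDITION C.** There are sets $\Theta_j\uparrow\Theta$ and measurable sets $\mathscr X_j\uparrow\mathscr X$ such that, for each $j$, the measures $P_\theta(\,\cdot\cap\mathscr X_j)$, $\theta\in\Theta_j$, form a totally bounded set.

No entropy bound, smoothness or common support is required. The condition holds for every family parametrized continuously by a $\sigma$-compact space, and it passes to subfamilies. It implies that $\Theta$ is separable, since $P_\theta(\,\cdot\cap\mathscr X_j)\to P_\theta$.

Section 2 answers question (i) under Condition C. Section 3 contains the main result, Theorem 3.2: under Condition C, exponential convexity gives every continuous $g$ an estimator which is IR-optimal at all $\theta$ for all $\varepsilon$. Thus both the finite dimension and the restriction (1.4) are removed. For closed families the converse holds as well. Example 3.2 shows that Condition C cannot be weakened to separability. Section 4 shows that, for uniformly continuous $g$, separability alone costs an arbitrarily small fraction of the bound. Section 5 returns to exponential families, where (1.4) turns out to reflect a defect of the MLE.

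Kester and Kallenberg require $T_n$ to take its values in $g(\Theta)$. We do not impose this in general, but we state what holds under that convention. The constructions in Sections 2–4 establish existence and are not meant as algorithms.

## 2. Attainable rates

We shall estimate the numbers $K(\cdot,\theta)$ from a histogram. The idea of accepting $\theta$ when such a statistic is small is due to Hoeffding (1965). Slowly refined partitions were used for this purpose by Tusnády (1977) and Barron (1989); see also Beirlant, Devroye, Györfi and Vajda (2001). We need in addition that the statistics belonging to different $\theta$ are compatible with one probability measure on the original space.

The data processing inequality gives, for every event $E$,

$$Q(E)\log\{1/P(E)\}\le K(Q,P)+\log2.\tag{2.1}$$

In the first lemma all measures are probability measures.

**LEMMA 2.1.** (i) *If $u\ge0$ and $S\le e^uQ$, then $K(S,P)\le e^u\{K(Q,P)+2\sqrt u\}$.*

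(ii) *For $m\ge1$ and $B,\delta>0$ there is $\beta=\beta(m,B,\delta)>0$ with the following property. If $K(Q,P_i')\le B$ and $v(P_i,P_i')\le\beta$ for $i=1,\dots,m$, then some $S\le e^\delta Q$ satisfies*

$$K(S,P_i)\le K(Q,P_i')+\delta,\qquad i=1,\dots,m.$$

**PROOF.** (i) We may assume $u>0$ and $K(Q,P)<\infty$. Put $\sigma=1-e^{-u}$ and write $Q=(1-\sigma)S+\sigma R$ with $R$ a probability measure. Since $Q\ge(1-\sigma)S$ and $Q\ge\sigma R$,

$$K(Q,P)\ge(1-\sigma)\{K(S,P)+\log(1-\sigma)\}+\sigma\{K(R,P)+\log\sigma\}.$$

Now use $K(R,P)\ge0$ and $-\sigma\log\sigma-(1-\sigma)\log(1-\sigma)\le\sqrt\sigma+\sigma\le2\sqrt u$.

(ii) Choose $0<u\le\delta$ with $e^u(B+2\sqrt u)+u\le B+\delta$. Take densities with respect to a common measure and let $E_i=\{p_i<e^{-u}p_i'\}$. Then

$$(1-e^{-u})P_i'(E_i)\le P_i'(E_i)-P_i(E_i)\le\beta.$$

By (2.1), $E=\bigcup_iE_i$ has $Q(E)\le1-e^{-u}$ if $\beta$ is small enough in terms of $m$, $B$ and $u$. Let $S=Q(\,\cdot\mid E^c)$, so that $S\le e^uQ$. On $E^c$ we have $p_i\ge e^{-u}p_i'$. Hence, by (i),

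$$K(S,P_i)\le K(S,P_i')+u\le e^u\{K(Q,P_i')+2\sqrt u\}+u\le K(Q,P_i')+\delta.\qquad\square$$

**LEMMA 2.2.** *Let $\Theta$ be separable. There are random probability measures $H_n=H_n(X_1,\dots,X_n)$, each taking finitely many values, and nonrandom probability measures $P_{\theta,n}$, such that for every $\theta$ we have $v(P_{\theta,n},P_\theta)\to0$ and*

$$\limsup_{n\to\infty}n^{-1}\log\mathbb P_\theta(K(H_n,P_{\theta,n})>x)\le-x,\qquad x>0.\tag{2.2}$$

*Under Condition C they can be chosen so that $\sup_\theta v(P_{\theta,n},P_\theta)\to0$.*

**PROOF.** Let $\{\theta_i\}$ be a dense sequence and $\mu=\sum_{i\ge1}2^{-i}P_{\theta_i}$. Every $P_\theta$ has a $\mu$-density $p_\theta$. If Condition C is not assumed, put $\mathscr X_j=\mathscr X$ and $\Theta_j=\Theta$.

Take successively finer finite measurable partitions $\pi_k$ such that $\mathscr X_j$ is a union of cells of $\pi_k$ for $k\ge j$, and such that every $p_{\theta_i}$ is measurable with respect to $\sigma(\bigcup_k\pi_k)$. Let $M_k$ be conditional expectation under $\mu$ given $\pi_k$. By martingale convergence $M_kp_{\theta_i}\to p_{\theta_i}$ in $L^1(\mu)$. The $M_k$ are contractions, so $M_kp_\theta\to p_\theta$ for every $\theta$. Pointwise convergence of contractions is uniform on totally bounded sets. Under Condition C we can therefore choose $k(j)\ge j$ with

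$$\int_{\mathscr X_j}|M_{k(j)}p_\theta-p_\theta|\,d\mu\le1/j,\qquad\theta\in\Theta_j.$$

Otherwise take $k(j)=j$.

Let $j=j(n)\to\infty$ so slowly that $\pi_{k(j)}$ has $O(\sqrt n)$ cells. For $\theta\in\Theta_j$ let $P_{\theta,n}$ have density $M_{k(j)}p_\theta$ on $\mathscr X_j$ and $p_\theta$ elsewhere. For other $\theta$ let $P_{\theta,n}=P_\theta$. The assertions about $v$ follow.

Let $\hat P_n$ be the empirical measure, let $\tilde H_n$ have density $\hat P_n(A)/\mu(A)$ on each cell $A\in\pi_{k(j)}$, and put $H_n=\tilde H_n(\,\cdot\mid\mathscr X_j)$. If an observation falls in a $\mu$-null cell, or none falls in $\mathscr X_j$, put $H_n=\mu$. Fix $\theta$ and let $\tilde P_n$ have density $M_{k(j)}p_\theta$. Almost surely

$$D_n:=K(\tilde H_n,\tilde P_n)=\sum_A\hat P_n(A)\log\{\hat P_n(A)/P_\theta(A)\}.$$

There are $(n+1)^{O(\sqrt n)}$ possible vectors of cell counts, and each has probability at most the corresponding value of $e^{-nD_n}$. Hence $\mathbb P_\theta(D_n>y)\le e^{-ny+o(n)}$.

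Let $0<y<x$. On $\{D_n\le y\}$, (2.1) bounds $\tilde H_n(\mathscr X_j^c)$ by a nonrandom null sequence, because $\tilde P_n(\mathscr X_j^c)=P_\theta(\mathscr X_j^c)\to0$. For large $n$, Lemma 2.1(i) then gives on this event

$$K(H_n,P_{\theta,n})=K(H_n,\tilde P_n)\le x.$$

Letting $y\uparrow x$ proves (2.2). $\square$

All estimators constructed in Sections 2–4 are functions of $H_n$. As $H_n$ has finitely many values, they are measurable however the choices in their definitions are made.

**LEMMA 2.3.** *Under Condition C there are integers $m_n\to\infty$ and statistics $K_n(\theta)\in[0,\infty]$, depending on the sample only through $H_n$, such that*

$$\limsup_{n\to\infty}n^{-1}\log\mathbb P_\theta(K_n(\theta)\ge x)\le-x,\qquad\theta\in\Theta,\ 0\le x\le\infty.\tag{2.3}$$

*Moreover, for every sample and all $\theta_1,\dots,\theta_m\in\Theta$ with $m\le m_n$, some probability measure $Q$ satisfies*

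$$K(Q,\theta_i)\le K_n(\theta_i),\qquad i=1,\dots,m.\tag{2.4}$$

**PROOF.** Let $m_n\to\infty$ so slowly that $\sup_\theta v(P_{\theta,n},P_\theta)\le\beta(m_n,m_n,1/m_n)$ for all large $n$. For such $n$ put

$$K_n(\theta)=K(H_n,P_{\theta,n})+1/m_n\qquad\text{if }K(H_n,P_{\theta,n})\le m_n.$$

In all other cases put $K_n(\theta)=\infty$. If $0<y<x$, then for large $n$ the event in (2.3) implies $K(H_n,P_{\theta,n})>y$, so (2.3) follows from (2.2). To obtain (2.4), apply Lemma 2.1(ii) to $H_n$ and the pairs $P_{\theta_i},P_{\theta_i,n}$ for which $K_n(\theta_i)$ is finite. $\square$

Let $N(\varepsilon,\theta)$ be the closed Euclidean ball with centre $g(\theta)$ and radius $\varepsilon$. The next theorem answers question (i). For testing on a finite alphabet, related criteria were given by Levitan and Merhav (2002) and Tuncel (2005).

**THEOREM 2.4.** *Assume Condition C, and let $g:\Theta\to\mathbb R^d$ and $r:(0,\infty)\times\Theta\to[0,\infty]$ be arbitrary functions. The following statements are equivalent.*

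(a) *Some estimator has $e_*(\varepsilon,\theta,\{T_n\})\ge r(\varepsilon,\theta)$ for all $\varepsilon$ and $\theta$.*

(b) *Whenever a probability measure $Q$ and pairs $(\varepsilon_i,\theta_i)$ satisfy $K(Q,\theta_i)<r(\varepsilon_i,\theta_i)$ for $i=0,\dots,d$, the balls $N(\varepsilon_i,\theta_i)$ have a common point.*

*The implication from* (a) *to* (b) *does not require Condition C.*

**PROOF.** Assume (a), and let $Q$ and the pairs be as in (b). By Proposition 1.1, $Q^n(T_n\notin N(\varepsilon_i,\theta_i))\to0$ for each $i$. Hence the balls intersect.

Assume (b), and let $n$ be so large that $m_n\ge d+1$. Call $(\varepsilon,\theta)$ *accepted* if $K_n(\theta)<r(\varepsilon,\theta)$. By (2.4) and (b), the balls of any $d+1$ accepted pairs intersect. They are compact and convex, so by Helly's theorem the balls of all accepted pairs have a common point. Let $T_n$ be such a point, or any point if no pair is accepted. Then

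$$\{\|T_n-g(\theta)\|>\varepsilon\}\subset\{K_n(\theta)\ge r(\varepsilon,\theta)\},$$

and (a) follows from (2.3). $\square$

**REMARK 2.1.** Suppose that $g(\Theta)$ is the union of increasing nonempty closed convex sets $G_n$. This covers every interval and every open or closed convex set. Projecting $T_n$ on $G_n$ does not increase its distance to $g(\theta)$ once $g(\theta)\in G_n$. The estimator in (a) can then be given values in $g(\Theta)$.

## 3. Exponential convexity and Bahadur's bound

Exponential convexity allows the measure $Q$ in Theorem 2.4 to be replaced by a member of the family. The following lemma is a form of the Pythagorean inequality for log-convex sets of Csiszár and Matúš (2003). We include a direct proof.

**LEMMA 3.1.** *Let the family be exponentially convex, and let $k_i=K(Q,\theta_i)<\infty$ for $i=1,\dots,m$. For each $\delta>0$ there is $\eta\in\Theta$ with $K(\eta,\theta_i)\le k_i+\delta$ for all $i$.*

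**PROOF.** Let $p_i$ be the density of $P_{\theta_i}$ with respect to $\nu=\sum_iP_{\theta_i}$. The set where all $p_i$ are positive carries $Q$, and so has positive $\nu$-measure. For $w_i>0$ with $\sum w_i=1$, let $P_w$ have density $\prod p_i^{w_i}/Z(w)$. By induction on $m$, $P_w$ belongs to the family. Put $\kappa=\delta/m$ and

$$F(w)=K(Q,P_w)-\kappa\sum_i\log w_i=\sum_iw_ik_i+\log Z(w)-\kappa\sum_i\log w_i.$$

On the open simplex $Z$ is a finite Laplace transform, so it can be differentiated under the integral sign. Since $F\to\infty$ at the boundary, $F$ has a minimizer $w$. Its derivative there in the direction of the $i$th vertex vanishes, which reads

$$k_i-K(Q,P_w)-K(P_w,\theta_i)-\kappa(w_i^{-1}-m)=0.$$

Thus $K(P_w,\theta_i)\le k_i+m\kappa$. $\square$

We come to the main result.

**THEOREM 3.2.** *Let the family be exponentially convex and satisfy Condition C, and let $g:\Theta\to\mathbb R^d$ be arbitrary.*

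(i) *There is an estimator such that*

$$e_*(\varepsilon,\theta,\{T_n\})\ge b(\varepsilon,\theta)\qquad\text{for all }\varepsilon>0,\ \theta\in\Theta.\tag{3.1}$$

*If $g$ is continuous, it is IR-optimal at every $\theta$ for every $\varepsilon>0$. If $g(\Theta)$ is an interval, or an open or closed convex set, it can be chosen with values in $g(\Theta)$.*

(ii) *Whatever the shape of $g(\Theta)$, some estimator with values in $g(\Theta)$ satisfies* (3.1) *with $b(\varepsilon-,\theta)$ in place of $b(\varepsilon,\theta)$. If $g$ is continuous, then at every $\theta$ it is IR-optimal for all but countably many $\varepsilon$.*

**PROOF.** Suppose that $K(Q,\theta_i)<b(\varepsilon_i,\theta_i)$ for finitely many pairs. By Lemma 3.1 some $\eta\in\Theta$ satisfies the same strict inequalities. By (1.2),

$$g(\eta)\in\bigcap_iN(\varepsilon_i,\theta_i).\tag{3.2}$$

Theorem 2.4 with $r=b$ now gives (3.1), and Remark 2.1 gives the statement about the range.

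For (ii), enumerate the closed balls with rational centres and radii as $D_1,D_2,\dots$. Select those $l\le m_n$ for which $D_l\supset N(\varepsilon,\theta)$ for some pair with $K_n(\theta)<b(\varepsilon,\theta)$, and fix one such pair for each selected $l$. By (2.4) and (3.2), some point of $g(\Theta)$ lies in every selected $D_l$. Let $T_n$ be such a point. Given $\theta$ and $0<\varepsilon'<\varepsilon$, take $l$ with

$$N(\varepsilon',\theta)\subset D_l\subset N(\varepsilon,\theta).$$

As soon as $m_n\ge l$, the event $\|T_n-g(\theta)\|>\varepsilon$ implies $K_n(\theta)\ge b(\varepsilon',\theta)$. Apply (2.3) and let $\varepsilon'\uparrow\varepsilon$.

If $g$ is continuous, Pinsker's inequality gives $b(\varepsilon,\theta)>0$ for all $\varepsilon$ and $\theta$. Both estimators are then consistent. The optimality statements follow, since $b(\cdot,\theta)$ has at most countably many jumps. $\square$

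The converse sharpens Lemma 2.4 of Kester and Kallenberg (1986), whose two-point argument it follows. Without exponential convexity the bound itself is missed, and by a fixed factor.

**THEOREM 3.3.** *Let the family be closed and not exponentially convex. Then there are $\theta_0,\theta_1\in\Theta$, a Lipschitz function $g:\Theta\to[0,1]$ and $c<1$ such that, for every estimator and every $0<\varepsilon<\frac12$,*

$$e_*(\varepsilon,\theta_i,\{T_n\})<c\,b(\varepsilon,\theta_i)\qquad\text{for }i=0\text{ or }i=1.$$

**PROOF.** Choose $\theta_0$, $\theta_1$ and $\alpha$ such that the corresponding measure $Q=P_{\gamma(\alpha)}$ is outside the family. Put $k_i=K(Q,\theta_i)$ and

$$A_i(\delta)=\{\zeta\in\Theta:K(\zeta,\theta_i)\le k_i+\delta\}.$$

We claim that $A_0(\delta)$ and $A_1(\delta)$ are at positive distance for some $\delta>0$. If not, then for every $0<\delta<1$ there are $\zeta_i\in A_i(\delta)$ with $v(\zeta_0,\zeta_1)\le\delta$. Let $S$ have density proportional to $\min(p_{\zeta_0},p_{\zeta_1})$. Then $S\le P_{\zeta_i}/(1-\delta)$ and $v(S,\zeta_0)\le\delta$. Lemma 2.1(i) gives $K(S,\theta_i)\le k_i+o(1)$ as $\delta\to0$. Applying (1.3) to $S$ and to $Q$ and subtracting, we find

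$$K(S,Q)=(1-\alpha)\{K(S,\theta_0)-k_0\}+\alpha\{K(S,\theta_1)-k_1\}\le o(1).$$

So $P_{\zeta_0}\to Q$, which is impossible in a closed family.

Fix $\delta$ as in the claim and let $\Delta>0$ be the distance between the two sets. Put $g(\zeta)=\min\{1,v(\zeta,A_0(\delta))/\Delta\}$. Then $g=i$ on $A_i(\delta)$, which contains $\theta_i$. Hence $b(\varepsilon,\theta_i)\ge k_i+\delta$. For $\varepsilon<\frac12$ the intervals $N(\varepsilon,\theta_0)$ and $N(\varepsilon,\theta_1)$ are disjoint. The implication from (a) to (b) in Theorem 2.4, with $r=e_*$, shows that $e_*(\varepsilon,\theta_i,\{T_n\})\le k_i$ for some $i$. Any $c<1$ exceeding both ratios $k_i/(k_i+\delta)$ will do. $\square$

Together the two theorems answer question (ii).

**COROLLARY 3.4.** *A closed family satisfying Condition C is exponentially convex if and only if every continuous $g:\Theta\to\mathbb R$ has an estimator which is IR-optimal at every $\theta$ for every $\varepsilon>0$.*

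The equivalence remains true for estimators with values in $g(\Theta)$, if at each $\theta$ countably many $\varepsilon$ are excepted.

**EXAMPLE 3.1.** Consider

(i) all log-concave Lebesgue densities on $\mathbb R^k$;

(ii) all Lebesgue densities on $(0,\infty)^k$ which are nonincreasing in each coordinate.

Both families are exponentially convex. In (i) every density is bounded, and we take $\Theta_j=\{p:p\le j\}$ and $\mathscr X_j=[-j,j]^k$. In (ii) we have $p(x)\prod x_i\le1$, and we take $\Theta_j=\Theta$ and $\mathscr X_j=[1/j,j]^k$.

In either case the densities in $\Theta_j$ are uniformly bounded on the cube $\mathscr X_j$. Their upper level sets are convex sets or lower sets, respectively. The boundary of such a set meets $O(L^{k-1})$ of the $L^k$ cells of a regular grid, uniformly over the sets. Hence the indicators of the level sets are totally bounded in $L^1(\mathscr X_j)$. Discretizing the levels shows that the densities are too, so Condition C holds.

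Theorem 3.2 thus applies to both families and to all their exponentially convex subfamilies. For instance, moments are continuous on the log-concave family; see Cule and Samworth (2010). The covariance matrix of a log-concave distribution therefore has a positive definite estimator which is IR-optimal at every such distribution for every $\varepsilon$.

The next example shows that exponential convexity alone is not enough. Its use of Baire category is in the tradition of Le Cam and Schwartz (1960). Gaps between Kullback–Leibler bounds and attainable exponents are also known in testing with a uniform constraint on the level; see Ram and Ramdas (2026) and Degenne and Serré (2026).

**EXAMPLE 3.2.** For a Borel set $A\subset[0,2]$ let $|A|$ be its Lebesgue measure and $U_A$ the uniform distribution on it. Let the family consist of $U=U_{[0,2]}$ and all $U_A$ with $0<|A|\le1$. It is separable. It is exponentially convex, because the measures between $U_A$ and $U_B$ all equal $U_{A\cap B}$. The formula

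$$v(U_A,U_B)=1-|A\cap B|/\max(|A|,|B|)$$

shows that it is closed: along a Cauchy sequence the measures of the sets stay away from zero and their indicators converge in $L^1$.

Put $g(U)=1$ and $g=0$ elsewhere. Then $g$ is Lipschitz, and $b(\varepsilon,U)=\log2$ for $0<\varepsilon<1$. We show that *every consistent estimator has $e(\varepsilon,U,\{T_n\})<\log2$ for all $0<\varepsilon<1$.*

Let $E_n=\{|T_n-1|>\varepsilon\}$. The sets of measure one, modulo null sets, form a complete space under the metric $|A\triangle B|$. By consistency this space is the union over $n_0$ of the closed sets

$$F_{n_0}=\{A:U_A^n(E_n)\ge\tfrac12\text{ for all }n\ge n_0\}.$$

By Baire's theorem some $F_{n_0}$ contains a closed ball with centre $A_0$ and radius $2\delta$, where $0<\delta<1$. Choose $D$ with $|D\cap A_0|=|D\setminus A_0|=\delta$. Let $D_l\subset D$ contain half of the measure of $D$ in each dyadic interval of length $2^{-l}$. Then $A_l=(A_0\setminus D)\cup D_l$ belongs to $F_{n_0}$.

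As $l\to\infty$, the densities $1_{A_l}$ converge in the weak-star topology of $L^\infty$ to $q=1_{A_0\setminus D}+\frac121_D$. Their $n$-fold products converge likewise, since they are uniformly bounded and product functions span a dense subspace of $L^1$. The distribution $Q$ with density $q$ therefore has $Q^n(E_n)\ge\frac12$ for all $n\ge n_0$. Proposition 1.1 gives

$$e(\varepsilon,U,\{T_n\})\le K(Q,U)=(1-\delta)\log2.$$

## 4. Separable families, plug-in estimators

The loss $\delta$ in Example 3.2 depends on the estimator. We now show that in any separable exponentially convex family it can be made arbitrarily small. Separability holds for every dominated family on a countably generated $\sigma$-field. The construction estimates the distribution itself and does not depend on $g$.

**THEOREM 4.1.** *Let the family be exponentially convex and separable, and let $0<c<1$. There are $\Theta$-valued estimators $\tau_n$ such that, for all $\theta\in\Theta$, $F\subset\Theta$ and $\rho>0$,*

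$$\limsup_{n\to\infty}n^{-1}\log\mathbb P_\theta(\tau_n\in F)\le-c\inf\{K(\eta,\theta):\eta\in\Theta,\ v(\eta,F)\le\rho\}.\tag{4.1}$$

*In particular, for every uniformly continuous $g$,*

$$e_*(\varepsilon,\theta,\{g(\tau_n)\})\ge c\,b(\varepsilon-,\theta)\qquad\text{for all }\varepsilon>0,\ \theta\in\Theta.\tag{4.2}$$

*Under Condition C one may take $c=1$.*

The Kullback–Leibler projection of a histogram on $\Theta$ can be moved far by a very small mass. We therefore allow the histogram to be trimmed first, at a price. Trimming is meant in the sense of Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán (2008). For $a>0$ let

$$\phi_a(u)=2\sqrt u/(a-u),\qquad0\le u<a.$$

Given a probability measure $H$, call $(\tau,S,u)$ *feasible* if $\tau\in\Theta$, $0\le u<a$, and $S$ is a probability measure with $S\le e^uH$. Its *cost* is $K(S,\tau)+\phi_a(u)$. A *$\beta$-minimizer* is a feasible triple whose cost is at most $\beta$ plus the infimum of the costs.

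**LEMMA 4.2.** *Let the family be exponentially convex. For $a,B,\rho>0$ there is $\beta=\beta^*(a,B,\rho)>0$ with the following property. Let $(\tau,S,u)$ be a $\beta$-minimizer for $H$. If $\theta\in\Theta$, $v(P',P_\theta)\le\beta$ and $K(H,P')\le x\le B$, then some $\eta\in\Theta$ satisfies*

$$v(\eta,\tau)\le\rho,\qquad K(\eta,\theta)\le e^a(1+a)x+\rho.$$

**PROOF.** Here $o(1)$ denotes nonnegative quantities which depend only on $a$, $B$ and $\beta$, and vanish as $\beta\to0$. Put $y=e^a(1+a)x$.

Lemma 2.1(ii) provides $S'\le e^{o(1)}H$ with $K(S',\theta)\le x+o(1)$. Comparison with the resulting feasible triple gives

$$K(S,\tau)+\phi_a(u)\le x+o(1).\tag{4.3}$$

Thus $u$ stays in a compact subinterval of $[0,a)$ determined by $a$ and $B$. Moreover $2\sqrt u\le a\phi_a(u)\le ax+o(1)$, so Lemma 2.1(i) yields $K(S,P')\le y+o(1)$.

Both $K(S,P')$ and $K(S,\tau)$ are now bounded in terms of $a$ and $B$. Apply Lemma 2.1(ii) to $S$, with the pairs $(P_\theta,P')$ and $(P_\tau,P_\tau)$. We obtain $S^*\le e^{u+o(1)}H$ with

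$$K(S^*,\theta)\le y+o(1),\qquad K(S^*,\tau)\le K(S,\tau)+o(1).\tag{4.4}$$

In particular $P_\tau$ and $P_\theta$ are not mutually singular. Fix $0<\alpha\le\frac12$ with $\alpha e^a(1+a)B\le\rho^2/2$, and let $\eta\in\Theta$ have density proportional to $p_\tau^{1-\alpha}p_\theta^\alpha$. For small $\beta$ the triple $(\eta,S^*,u+o(1))$ is feasible. Since $(\tau,S,u)$ is a $\beta$-minimizer and $\phi_a$ is uniformly continuous on compact subintervals of $[0,a)$,

$$K(S^*,\eta)\ge K(S,\tau)-o(1).\tag{4.5}$$

Use (1.3) with $Q=P_\eta$ and with $Q=S^*$, followed by (4.4) and (4.5):

$$\begin{aligned}(1-\alpha)K(\eta,\tau)+\alpha K(\eta,\theta)&=(1-\alpha)K(S^*,\tau)+\alpha K(S^*,\theta)-K(S^*,\eta)\\&\le\alpha y+o(1).\end{aligned}$$

Take $\beta$ so small that the last $o(1)$ is at most $\min(\alpha\rho,\rho^2/2)$. Then $K(\eta,\theta)\le y+\rho$ and $K(\eta,\tau)\le2\rho^2$. Pinsker's inequality finishes the proof. $\square$

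**PROOF OF THEOREM 4.1.** Choose $a$ with $e^a(1+a)=1/c$. Let $\tau_n$ be the first component of a $1/n$-minimizer for the histogram $H_n$ of Lemma 2.2. Denote the infimum in (4.1) by $I$; we may assume $I>0$. Let $0<x<cI$, and choose $0<\rho'\le\rho$ with $x/c+\rho'<I$.

For large $n$, Lemma 4.2 shows that on the event $K(H_n,P_{\theta,n})\le x$ there is $\eta\in\Theta$ with $v(\eta,\tau_n)\le\rho'$ and $K(\eta,\theta)<I$. This excludes $\tau_n\in F$. Now (2.2) gives (4.1) on letting $x\uparrow cI$.

Under Condition C use $a=1/l_n$, where the integers $l_n\to\infty$ grow so slowly that eventually

$$\max\{1/n,\ \sup_\theta v(P_{\theta,n},P_\theta)\}\le\beta^*(1/l_n,l_n,1/l_n).$$

The same argument then applies to every $0<x<I$.

For (4.2), take $F=\{\eta:\|g(\eta)-g(\theta)\|>\varepsilon\}$. Given $\varepsilon'<\varepsilon$, uniform continuity yields $\rho>0$ for which $I\ge b(\varepsilon',\theta)$. $\square$

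**REMARK 4.1.** By Theorems 3.3 and 4.1, a closed separable family is exponentially convex if and only if, for each $c<1$ and each Lipschitz $g$, some estimator has $e_*\ge c\,b(\varepsilon-,\theta)$ for all $\varepsilon$ and $\theta$. This characterization involves no compactness.

**COROLLARY 4.3.** *Let the family be exponentially convex and satisfy Condition C, and take $\tau_n$ from Theorem 4.1 with $c=1$. If the sets $\{\eta\in\Theta:K(\eta,\theta)\le x\}$, $x<\infty$, are compact, then under $\mathbb P_\theta$ the sequence $\tau_n$ satisfies the large deviation principle in $(\Theta,v)$ with rate function $K(\cdot,\theta)$. This holds at every $\theta$ in both families of Example 3.1.*

**PROOF.** Let $F$ be closed and $0\le x<\inf_FK(\cdot,\theta)$. The compact set $\{K(\cdot,\theta)\le x\}$ is at positive distance from $F$, so (4.1) gives the upper bound. By (4.1) and Pinsker's inequality, $\tau_n$ is consistent at every $\eta$. Proposition 1.1 then gives the lower bound for open sets.

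In Example 3.1 the set $\{p_\eta>j\}$ has Lebesgue measure at most $1/j$. By (2.1), therefore, $P_\eta(\mathscr X_j^c\cup\{p_\eta>j\})\to0$ uniformly on $\{K(\cdot,\theta)\le x\}$. For fixed $j$ the functions $\min(p_\eta,j)1_{\mathscr X_j}$ are totally bounded, by the argument of that example. Hence $\{K(\cdot,\theta)\le x\}$ is totally bounded. It is also complete, because $K(\cdot,\theta)$ is lower semicontinuous and both families are closed. For the last point, take the lower limit of an almost everywhere convergent subsequence of densities. $\square$

## 5. Exponential families

Let $dP_\theta=\exp\{\theta'x-\psi(\theta)\}\,d\mu$ on $\mathbb R^k$, where $\mu$ is not concentrated on a hyperplane. Let $\Theta$ be a subset of $\Theta^*=\{\psi<\infty\}$. In this section topological terms refer to the Euclidean topology.

Condition C holds with $\Theta_j=\{\theta\in\Theta:\|\theta\|\le j,\ \psi(\theta)\ge-j\}$ and $\mathscr X_j=\{\|x\|\le j\}$. Indeed, $\mu(\mathscr X_j)$ is finite, and the densities in question are uniformly bounded and equicontinuous on $\mathscr X_j$. Furthermore, $v(\eta_n,\theta)\to0$ implies $\eta_n\to\theta$, since the affine functions $\log(p_{\eta_n}/p_\theta)$ then tend to zero in $P_\theta$-probability. A continuous $g$ is thus continuous in total variation. So Theorem 3.2 covers every convex $\Theta\subset\Theta^*$, including sets which are not relatively closed or which meet the boundary of $\Theta^*$.

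In the setting of Kester and Kallenberg a single plug-in estimator serves for all continuous $g$ and all $\varepsilon$. The proof combines their convexity argument with a bound on the integrated maximal likelihood, as in Shtarkov (1987).

**THEOREM 5.1.** *Let $\Theta$ be a convex, relatively closed subset of $\operatorname{int}\Theta^*$, and write it as the union of increasing nonempty compact convex sets $\Gamma_j$. If $j(n)\to\infty$ slowly enough, the MLE $\tilde\theta_n$ over $\Gamma_{j(n)}$ satisfies, for every $\theta\in\Theta$ and all large $n$,*

$$\mathbb P_\theta(K(\tilde\theta_n,\theta)\ge x)\le n^{k+1}e^{-nx}\qquad\text{for all }x>0.\tag{5.1}$$

*For every continuous $g$, the estimator $g(\tilde\theta_n)$ is IR-optimal at every $\theta$ for every $\varepsilon>0$.*

**PROOF.** Put $\ell(\eta)=\eta'\bar X_n-\psi(\eta)$, and let $\tilde\theta$ be its unique maximizer on $\Gamma_j$. For $\theta\in\Gamma_j$, convexity gives $(\tilde\theta-\theta)'(\bar X_n-\nabla\psi(\tilde\theta))\ge0$. Hence

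$$K(\tilde\theta,\theta)=(\tilde\theta-\theta)'\nabla\psi(\tilde\theta)-\psi(\tilde\theta)+\psi(\theta)\le\ell(\tilde\theta)-\ell(\theta).$$

For a sufficiently small $s_j>0$, cover $\Gamma_j$ by $O(n^k)$ cubes of side $s_j/n$ lying in a fixed compact convex subset of $\operatorname{int}\Theta^*$. On that subset $\psi$ is Lipschitz. A linear function on a cube is maximal at a vertex, so some vertex $\xi$ has $n\ell(\tilde\theta)\le n\ell(\xi)+O(1)$. The constants depend only on $j$. For each fixed $\xi$ we have $E_\theta\exp\{n(\ell(\xi)-\ell(\theta))\}=1$. Summing over the vertices gives

$$E_\theta\exp\{nK(\tilde\theta,\theta)\}\le C_jn^k,\qquad\theta\in\Gamma_j.$$

If $C_{j(n)}\le n$ eventually, Markov's inequality yields (5.1). Finally, $\|g(\tilde\theta_n)-g(\theta)\|>\varepsilon$ implies $K(\tilde\theta_n,\theta)\ge b(\varepsilon,\theta)>0$. This gives both consistency and optimality. $\square$

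For the unrestricted MLE, condition (1.4) cannot be dropped. Three-dimensional families are a known source of irregular boundary behaviour; compare Csiszár and Matúš (2004).

**EXAMPLE 5.1.** Let $Y$ have a rotation invariant distribution on the open unit disc, with

$$\Pr(\|Y\|\ge1-e^{-t})=(1+t)^{-1},\qquad t\ge0.$$

Let $\mu=P_0$ be the equal mixture of the point mass at $0\in\mathbb R^3$ and the law of $(1,Y)$. Take $\Theta=\Theta^*=\mathbb R^3$ and the smooth estimand $g(\eta)=K(\eta,0)$.

For $n\ge2$ put $s=e^{-n^2}$. Let $E_n$ be the event that $X_2=\dots=X_n=0$ and $X_1=(1,y)$ with $1-s\le\|y\|<1$. Then $\mathbb P_0(E_n)=2^{-n}/(1+n^2)$. On $E_n$ the sample mean $(1,y)/n$ is interior to the convex support. So the MLE $\hat\theta_n$ exists, and $P_{\hat\theta_n}$ has mean $(1,y)/n$. This distribution gives mass $1/n$ to the points $(1,z)$, and the conditional mean of $z$ is $y$.

Consider the cap

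$$D=\{(1,z):\|z\|\le1,\ z'y/\|y\|\ge1-2s\}.$$

Markov's inequality for $1-z'y/\|y\|$ gives $P_{\hat\theta_n}(D)\ge1/(2n)$. Rotation invariance gives $P_0(D)\le\pi^{-1}\arccos(1-2s)\le\sqrt s$. By (2.1),

$$g(\hat\theta_n)\ge n/4-\log2\qquad\text{on }E_n.$$

It follows that $e(\varepsilon,0,\{g(\hat\theta_n)\})\le\log2$ for every $\varepsilon$, however the estimator is defined when the MLE does not exist. On the other hand $g$ is continuous and unbounded with $g(0)=0$, so $b(\varepsilon,0)=\varepsilon$. The MLE thus fails to be IR-optimal for every $\varepsilon>\log2$, whereas the estimator of Theorem 5.1 is IR-optimal for all $\varepsilon$.
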